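# Isotonic-Calibrated Prediction-Powered Inference: Finite Variance Suffices, and the Remainder Has a Phase Transition at 3+√6 Moments

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider estimating a mean from $n$ labeled and $N$ unlabeled observations with the help of a fixed black-box score. Van der Laan and van der Laan (2026) proposed calibrating the score by isotonic regression and averaging the calibrated predictions. Assuming a bounded regression function, a bounded fit, and subexponential errors, they showed that this estimator is asymptotically linear with remainder $O_p(n^{-2/3})$. We remove all three assumptions and determine the worst-case order of the remainder. Asymptotic linearity holds, in mean square and for arbitrary $N$, whenever the outcome has finite variance. If the outcome has $p\in[2,\infty]$ moments, the remainder is of order at most $n^{-r(p)}$, up to logarithms, where
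$$r(p)=\min\Big\{1-\frac1p,\ \frac{5p-3}{6p-3}\Big\}.$$
The exponent is optimal for every $p$: there are perfectly calibrated scores for which the bias alone has this order. The two branches meet at $p=3+\sqrt6$. Three moments thus give the exponent $2/3$, and light tails give $5/6$.

## 1 Introduction

Suppose that outcomes are recorded for a sample $\{(X_i,Y_i)\}_{i=1}^n$, that a second sample $\{\widetilde X_j\}_{j=1}^N$ contains only covariates, and that a prediction score $m(X)$ is available for both. Augmented inverse-probability weighting (AIPW) (Robins et al., 1994) and prediction-powered inference (PPI) (Angelopoulos et al., 2023) use the score to estimate $\mathbb E[Y]$ more precisely. For a fixed score, these estimators are unbiased and need only second moments. They can be inefficient when the score is miscalibrated.

Van der Laan and van der Laan (2026) address miscalibration by regressing $Y$ isotonically on $m(X)$ and averaging the fitted function over both samples. Their main theorem (Theorem 2) states that the result is first-order equivalent to AIPW with the best monotone transformation of the score. The remainder is $O_p(n^{-2/3})+O_p(n^{-1/3}N^{-1/2})$. The theorem assumes that $\mathbb E[Y\mid m(X)]$ is bounded, that the supremum of the fit is $O_p(1)$, that the errors are subexponential, and that $n/(n+N)$ converges to a point of $(0,1)$.

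These conditions exclude a correlated Gaussian pair $(m(X),Y)$, as well as outcomes with polynomial tails. Two questions follow. Does calibration need more than the sample mean needs? And how large can the error from learning the calibrator be? We answer both for the unmodified estimator, with no sample splitting, truncation, or tuning.

**Contributions.** The paper has three main results.

First, Section 3.1 gives a finite-sample bound on the remainder in terms of the Lindeberg function of $Y$. Finite variance therefore suffices for asymptotic linearity, for every score and every $N$. Wald inference and convergence of the mean squared error follow.

Second, Section 3.2 bounds the remainder by $n^{-r(p)}$, up to logarithms, under a $p$th moment condition alone. The regression function may be unbounded, discontinuous, or nonmonotone. The conditional variance may be unbounded or zero, and the score may have ties.

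Third, the same section gives a matching lower bound on the bias for every $p$. Below $3+\sqrt6$ moments, the worst case comes from large outcomes that the labeled sample misses. Above it, the worst case comes from many isolated outliers that the fit partly absorbs.

Section 2 fixes notation. All proofs are in the appendices.

### 1.1 Related work

**Calibrated plug-in estimation.** The estimator, its AIPW representation, and its influence function are due to van der Laan and van der Laan (2026), building on van der Laan et al. (2024). A later version of their paper also lets the labeled fraction tend to zero, and notes that the estimator need not be unbiased. Guo and Basse (2023) justify isotonic regression adjustment in randomized experiments with bounded outcomes. Asymptotic normality of linear functionals of a monotone estimator is classical for current status data (Huang and Wellner, 1995).

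**Isotonic regression.** Risk bounds under weak moment conditions appear in Zhang (2002), Han and Wellner (2018), and Kuchibhotla and Patra (2022). Pointwise bias is studied by Banerjee et al. (2019) and Dai et al. (2020) for strictly monotone signals. Rossellini et al. (2026) give distribution-free calibration guarantees for binary outcomes. Our question concerns the integral of the fit, in which most of the local error cancels.

**Techniques.** We use the standard description of isotonic level sets as minimizers of a cumulative sum (Groeneboom and Jongbloed, 2014). The variance bound is a leave-one-out stability argument in the tradition of Bousquet and Elisseeff (2002) and Chen et al. (2022). The bias bound combines the Mecke equation with a smoothing step familiar from Stein's method. Its bandwidth is set by a truncated variance, as in concentration-function inequalities of Kolmogorov–Rogozin type. Proving anti-concentration by slightly perturbing the data is an idea developed in general form by Chatterjee (2019).

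## 2 Two-Sample Semisupervised Setup

### 2.1 Data structure and notation

Write $\psi_0=\mathbb E[Y]$, $M=n+N$, and $\rho_n=n/M$. Averages over the labeled and unlabeled samples are denoted by $\mathbb P_n^L$ and $\mathbb P_N^U$. The score $m$ is any fixed real-valued measurable function. Unless stated otherwise, $c$ and $C$ are positive universal constants that may change from line to line.

**Assumption 1** (Two-sample design). The labeled sample is i.i.d. from $P_0$. The unlabeled sample is independent of it and is i.i.d. from the $X$-marginal of $P_0$. The variance $\sigma^2=\mathrm{Var}(Y)$ is positive and finite.

No relation between $n\ge1$ and $N\ge1$ is imposed.

### 2.2 The isotonic-calibrated estimator and its AIPW oracle

Let $\hat f$ minimize $\mathbb P_n^L\{Y-f(m(X))\}^2$ over nondecreasing $f$. This determines $\hat f$ only at the labeled scores. We allow any measurable nondecreasing extension that stays between the smallest and largest fitted values. Step interpolation and linear interpolation, each with constant extrapolation, both qualify. With $m_n^\star=\hat f\circ m$, the estimator is
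$$\widehat\psi_{\rm iso}=\rho_n\mathbb P_n^Lm_n^\star+(1-\rho_n)\mathbb P_N^Um_n^\star .$$

For a fixed function $g$, the AIPW estimator is
$$\widehat\psi(g)=\rho_n\mathbb P_n^Lg+(1-\rho_n)\mathbb P_N^Ug+\mathbb P_n^L(Y-g).$$
Let $m_0$ be the $L^2$ projection of $Y$ onto the nondecreasing functions of $m(X)$. The remainder $R_{n,N}=\widehat\psi_{\rm iso}-\widehat\psi(m_0)$ is the last term in the expansion
$$\widehat\psi_{\rm iso}-\psi_0=\rho_n\mathbb P_n^L\{m_0-\psi_0+\rho_n^{-1}(Y-m_0)\}+(1-\rho_n)\mathbb P_N^U(m_0-\psi_0)+R_{n,N}.\tag{1}$$
This is the remainder studied by van der Laan and van der Laan (2026). The linear part of (1) has mean zero and variance
$$v_{n,N}=\frac{\mathbb E(Y-m_0)^2}{n}+\frac{\mathrm{Var}(m_0)}{M}.$$
In particular, $\mathbb ER_{n,N}$ is the bias of $\widehat\psi_{\rm iso}$.

## 3 Theory for isotonic calibration

### 3.1 Asymptotic linearity and inference under finite variance

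Define the Lindeberg function
$$\eta_n(\epsilon)=\sigma^{-2}\,\mathbb E\big[(Y-\psi_0)^2\,1\{|Y-\psi_0|>\epsilon\sigma\sqrt n\}\big].$$

**Theorem 1** (Asymptotic linearity). *Under Assumption 1, for all $n,N\ge1$ and $\epsilon\in[n^{-1/2},1]$,*
$$n\,\mathbb ER_{n,N}^2\le C\sigma^2\{\epsilon^{2/5}+\epsilon^{-2}\eta_n(\epsilon)\}.\tag{2}$$
*Hence $\sup_Nn\,\mathbb ER_{n,N}^2\to0$ for every fixed $P_0$.*

The right side of (2) does not involve the score. If $P_0$ and $m$ vary with $n$, then $n\mathbb ER_{n,N}^2/\sigma^2\to0$ under Lindeberg's condition for the labeled mean.

For inference we use the standard error of van der Laan and van der Laan (2026):
$$\widehat{\rm SE}^2=\frac1{M^2}\Big[\sum_{i=1}^n\big\{m_n^\star(X_i)-\widehat\psi_{\rm iso}+\rho_n^{-1}(Y_i-m_n^\star(X_i))\big\}^2+\sum_{j=1}^N\big\{m_n^\star(\widetilde X_j)-\widehat\psi_{\rm iso}\big\}^2\Big].$$

**Corollary 1** (Wald inference). *Fix $P_0$ satisfying Assumption 1. Let $n\to\infty$ and let $N=N_n$ be any sequence with $\liminf nv_{n,N}>0$. Then*
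$$\frac{\mathbb E(\widehat\psi_{\rm iso}-\psi_0)^2}{v_{n,N}}\to1,\qquad\frac{\widehat{\rm SE}^2}{v_{n,N}}\to_p1,\qquad\frac{\widehat\psi_{\rm iso}-\psi_0}{\widehat{\rm SE}}\rightsquigarrow N(0,1).$$

The condition on $v_{n,N}$ holds if $Y$ is not a nondecreasing function of the score. It also holds if $\liminf\rho_n>0$.

**Remark 1** (Finite variance cannot be weakened). For a constant score, $\widehat\psi_{\rm iso}$ is the labeled mean, which is root-$n$ consistent only if $\mathrm{Var}(Y)<\infty$.

### 3.2 The order of the remainder

Define
$$r(p)=\begin{cases}1-1/p,&2\le p\le3+\sqrt6,\\[2pt](5p-3)/(6p-3),&3+\sqrt6\le p<\infty,\end{cases}\qquad r(\infty)=5/6 .$$
Some values are as follows.

| $p$ | $2$ | $3$ | $4$ | $3+\sqrt6$ | $6$ | $\infty$ |
|---|---|---|---|---|---|---|
| $r(p)$ | $1/2$ | $2/3$ | $3/4$ | $\sqrt{2/3}$ | $9/11$ | $5/6$ |

By rescaling $Y$, it is enough to consider $\|Y\|_p\le1$.

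**Theorem 2** (Upper bound). *Suppose Assumption 1 holds and $\|Y\|_p\le1$ for some $p\in[2,\infty]$. For all $n\ge3$ and $N\ge1$,*
$$\|R_{n,N}\|_2\le C(\log n)^C\,n^{-r(p)},\tag{3}$$
$$\mathrm{Var}(R_{n,N})^{1/2}\le C(\log n)^C\big(n^{-5/6}+n^{-1+1/p}\big).\tag{4}$$
*The constant $C$ does not depend on $p$, $P_0$, or $m$.*

**Theorem 3** (Matching lower bound). *Fix $p\in[2,\infty]$. For all large $n$ there is a finitely supported law of $(m(X),Y)$, with $\|Y\|_p\le1$ and $\mathbb E[Y\mid m(X)]=m(X)$, such that*
$$|\mathbb E\widehat\psi_{\rm iso}-\psi_0|\ge c\,(1-\rho_n)\,n^{-r(p)}\qquad\text{for all }N\ge1.$$

Thus, for $N\ge n$, the worst-case bias and the worst-case root mean squared remainder over $\{\|Y\|_p\le1\}$ are both $n^{-r(p)+o(1)}$.

Under the hypotheses of van der Laan and van der Laan (2026), $Y$ is subexponential, so $\|Y\|_p=O(p)$. Taking $p=2+\log n$ in (3) gives $\|R_{n,N}\|_2=O\{(\log n)^Cn^{-5/6}\}$, uniformly in $N$.

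**Remark 2** (Where the second branch comes from). The second law in the proof of Theorem 3 has many score values that each receive about $\ell$ labels and one outlier. When a value receives no outlier, or several, monotonicity forces it to be pooled with a neighbor. When it receives exactly one, its fitted value is a decreasing function of its sample count. The resulting covariances all have the same sign, so they add up. The moment constraint limits how large and how numerous the outliers can be, and this gives the exponent. By (4), this bias dominates the standard deviation of the remainder when $3+\sqrt6<p<\infty$ and $N\ge n$.

### 3.3 Efficiency considerations

For fixed $g$, the estimator $\widehat\psi(g)$ is unbiased with variance $\sigma^2/M+(1-\rho_n)\mathrm{Var}(Y-g)/n$. Among nondecreasing functions of the score, this is minimized by $m_0$. The triangle inequality and Theorem 2 give a finite-sample comparison with leading constant one.

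**Corollary 2** (Oracle inequality). *Under the conditions of Theorem 2,*
$$\|\widehat\psi_{\rm iso}-\psi_0\|_2\le\inf_f\|\widehat\psi(f\circ m)-\psi_0\|_2+C(\log n)^Cn^{-r(p)},$$
*where $f$ ranges over nondecreasing functions with $f\circ m\in L^2$. For fixed $P_0$, under Assumption 1 alone, the last term may be replaced by $o(n^{-1/2})$.*

The infimum covers the labeled mean and, for square-integrable scores, AIPW and PPI.

## 4 Conclusion and closing remarks

Isotonic calibration is asymptotically linear under the same moment condition as the sample mean. Additional moments control the size of the remainder, through the exponent $r(p)$.

**Scope.** The bounds in Theorems 2 and 3 differ by a power of $\log n$, which we have not tried to remove. The least favorable laws depend on $n$, so a particular law may have a smaller bias. The lower bound concerns the plug-in estimator only; cross-fitted AIPW estimators are exactly unbiased. Finally, the score is treated as fixed, which covers scores trained on independent data.

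## A Preliminaries

Let $Q$ be a population or empirical law of $(u,y)$ with $Qy^2<\infty$, and let $f$ be the isotonic regression of $y$ on $u$ under $Q$. We use four standard facts (Brunk, 1965; Robertson et al., 1988). Here $g\in L^2(Q)$ is any nondecreasing function of $u$.

- **(I1)** $f=\mathbb E_Q[y\mid f]$ and $Q\{(y-f)g\}\le0$.
- **(I2)** $Q(y-g)^2-Q(y-f)^2\ge Q(g-f)^2$.
- **(I3)** The map $y\mapsto f$ preserves order and is a contraction in $L^1(Q)$ and $L^2(Q)$.
- **(I4)** In a sample, $f(u_i)=\max_{s\le u_i}\min_{t\ge u_i}\bar y[s,t]=\min_{t\ge u_i}\max_{s\le u_i}\bar y[s,t]$, where $\bar y[s,t]$ is the mean response on $[s,t]$.

**Reduction to a uniform score.** Let $T=m(X)$ have distribution function $F_T$. Let $V$ be the randomized probability integral transform of $-Y$ given $T$, and put
$$U=F_T(T-)+\{F_T(T)-F_T(T-)\}V.$$
Then $U$ is uniform and $T=F_T^{-1}(U)$. On each interval corresponding to an atom of $T$, the outcome $Y$ is a nonincreasing function of $U$.

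A nondecreasing function of $U$ therefore has nonpositive covariance with $Y$ on each such interval, in the population and in the sample. Replacing the function by its average there does not increase the squared loss. So the isotonic regressions on $U$ and on $T$ coincide.

From now on, $P$ is the law of $(U,Y)$ and $P_n$ is the labeled empirical law. We regard $\hat f$ and the population fit $f_0$ as nondecreasing functions on $[0,1]$. An interval $I$ has length $|I|$ and is identified with $I\times\mathbb R$ when we apply a measure to it. Put
$$h=\hat f-f_0,\qquad G=n(P_n-P),\qquad Z=Gh.$$
Since $P_n(y-\hat f)=0$, we have $R_{n,N}=(1-\rho_n)\{(\mathbb P_N^U-P)h-Z/n\}$. Conditioning on the labeled data and using $(1-\rho_n)^2/N\le1/n$ gives
$$\mathbb ER_{n,N}=-(1-\rho_n)\frac{\mathbb EZ}{n},\qquad n^2\,\mathrm{Var}(R_{n,N})\le\mathrm{Var}(Z)+n\,\mathbb EPh^2.\tag{5}$$

**Lemma 1** (Adding one observation). *Let $f$ be a nondecreasing least-squares fit to $(U_i,Y_i)_{i\le j}$, and let $f^+$ be such a fit after adding $(U,Y)$. Then $f^+(U)$ lies between $f(U)$ and $Y$, and*
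$$\sum_{i\le j}|f^+(U_i)-f(U_i)|=|Y-f^+(U)|.$$

*Proof.* The function $f$ is also a least-squares fit after adding $(U,f(U))$. By (I3), $f^+-f$ has the weak sign of $Y-f(U)$ at all $j+1$ points. The residuals of each fit sum to zero, so $\sum_{i\le j}(f^+-f)(U_i)=Y-f^+(U)$. Both claims follow. ∎

## B Proof of asymptotic linearity

An *end interval* is a subinterval of $[0,1]$ with $0$ or $1$ as an endpoint. Let $\Xi\ge1$ be the smallest number such that
$$|G(I)|\le\Xi\,(1+n|A|)^{1/50}(1+n|I|)^{1/2}\tag{6}$$
for all end intervals $A$ and all intervals $I\subseteq A$.

**Lemma 2.** *Each moment of $\Xi$ is bounded uniformly in $n$, also conditionally on any two observations. Every end interval satisfies $n|A|\le C\Xi^3+2nP_n(A)$.*

*Proof.* Bernstein's inequality gives $\Pr\{|G(I)|>x(1+n|I|)^{1/2}\}\le2e^{-cx}$ for $x\ge1$. At most $C4^j$ intervals with endpoints in $n^{-1}\mathbb Z$ lie in an end interval of length at most $2^j/n$. For these take $x=t2^{j/50}$, with $t\ge1$. The total failure probability is at most
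$$\sum_{j\ge0}C4^j\exp(-ct2^{j/50})\le Ce^{-ct}.$$
Any interval lies between two grid intervals whose lengths differ from its own by at most $2/n$. Hence $\Xi$ has an exponential tail.

Replacing two observations by independent copies changes $\Xi$ by at most $2$, which gives the conditional statement. For the last claim, take $I=A$ in (6) and use $\Xi x^{13/25}\le x/2+C\Xi^3$. ∎

*Proof of Theorem 1.* We may assume $\psi_0=0$ and $\sigma=1$. Put $K=\epsilon\sqrt n\in[1,\sqrt n]$ and $\eta=\eta_n(\epsilon)$. For random functions $g$, define the seminorm
$$\|g\|_*^2=\mathbb E\{(Gg)^2+n(P+P_n)g^2\}.$$
By (5), it suffices to prove
$$\|h\|_*^2\le Cn(\epsilon^{2/5}+\epsilon^{-2}\eta).\tag{7}$$

Let $e_a=1(\hat f>a)-1(f_0>a)$. This is plus or minus the indicator of an interval $I_a$. For an interval $\mathcal B$ of levels, put $h_{\mathcal B}=\int_{\mathcal B}e_a\,da$, so that $h=h_{\mathbb R}$.

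*Step 1: levels in $[-K,K]$.* Split this range into the band $[-1,1]$, for which we set $H=1$, and the bands $\pm(H,2H]\cap[-K,K]$ for $H=1,2,4,\ldots$ below $K$. Fix one band $\mathcal B$.

All $I_a$ with $a\in\mathcal B$ lie in a single end interval $A$. For the central band take $A=[0,1]$. For a positive band take $A=\{\hat f>H\}\cup\{f_0>H\}$, and treat negative bands symmetrically. By (I1), $Pf_0^2\le1$ and $\mathbb EP_n\hat f^2\le1$. Markov's inequality and Lemma 2 then give $\mathbb E\,n|A|\le Cn/H^2$.

Let $W=\sup_I|G(y1_I)|$, the supremum being over intervals. Symmetrization and Doob's inequality give $\mathbb EW^2\le Cn$. Thus
$$\zeta=1+n|A|+W^2/H^2\qquad\text{satisfies}\qquad\mathbb E\zeta\le Cn/H^2.$$

By (I1), $P_n\{(y-\hat f)e_a\}\ge0\ge P\{(y-f_0)e_a\}$. Hence, for $a\in\mathcal B$,
$$nP_n(|\hat f-a|1_{I_a})+nP(|f_0-a|1_{I_a})\le G\{(y-a)e_a\}\le W+2H|G(I_a)|\le3H\Xi\zeta^{13/25}.$$
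For each $u$, the set $\{a\in\mathcal B:u\in I_a\}$ is an interval of length $|h_{\mathcal B}(u)|$ lying between $f_0(u)$ and $\hat f(u)$. Integrating over $\mathcal B$ therefore gives
$$n(P+P_n)h_{\mathcal B}^2\le CH^2\Xi\zeta^{13/25}.$$
Since $h_{\mathcal B}$ vanishes off $A$, the Cauchy–Schwarz inequality gives
$$\int_{\mathcal B}(1+n|I_a|)\,da\le2H+(\zeta\,nPh_{\mathcal B}^2)^{1/2}\le CH\Xi^{1/2}\zeta^{19/25}.$$
By (6),
$$(Gh_{\mathcal B})^2\le2H\int_{\mathcal B}G(I_a)^2\,da\le CH^2\Xi^{5/2}\zeta^{4/5}.$$
Hölder's inequality now yields $\|h_{\mathcal B}\|_*\le Cn^{2/5}H^{1/5}$. Summing over the bands,
$$\|h_{[-K,K]}\|_*\le Cn^{2/5}K^{1/5}=C\sqrt n\,\epsilon^{1/5}.$$

*Step 2: the remaining levels.* We have $h_{(K,\infty)}=g-(f_0-K)_+$, where $g=(\hat f-K)_+$. By (I1) and Jensen's inequality, $\|(f_0-K)_+\|_*^2\le3n\eta$.

Because $\hat f$ never exceeds the largest fitted value, every nonempty set $\{\hat f>a\}$ contains an observation. Lemma 2 then gives $P(\hat f>a)\le C\Xi^3P_n(\hat f>a)$. Integrating over $a$ and using Jensen's inequality again,
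$$(P+P_n)g^q\le C\Xi^3P_n(y-K)_+^q,\qquad q=1,2.$$
Expand the sums and apply the conditional moment bound of Lemma 2. This gives
$$\|g\|_*^2\le C\{n\eta+(n\eta/K)^2\}\le Cn\eta/\epsilon^2.$$
Levels below $-K$ are symmetric, so (7) holds. For fixed $P_0$, let $n\to\infty$ and then $\epsilon\to0$. ∎

*Proof of Corollary 1.* The first claim follows from (1) and Theorem 1. For the others, pass to a subsequence on which $\rho_n$ converges. If the limit is $1$, the unlabeled terms are negligible. Otherwise $N\to\infty$. In both cases, the central limit theorem applies to the linear part of (1).

Let ${\rm SE}_0$ be $\widehat{\rm SE}$ computed with $(m_0,\psi_0)$ in place of $(m_n^\star,\widehat\psi_{\rm iso})$. The law of large numbers gives $n\,{\rm SE}_0^2=nv_{n,N}+o_p(1)$. By the Euclidean triangle inequality,
$$\sqrt n\,|\widehat{\rm SE}-{\rm SE}_0|\le(P_nh^2)^{1/2}+(\mathbb P_N^Uh^2)^{1/2}+|\widehat\psi_{\rm iso}-\psi_0|.$$
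The right side is $o_p(1)$ by (7). ∎

## C Proof of the upper bound

We may assume $p<\infty$, since the case $p=\infty$ follows by taking $p=2+\log n$. We may also assume that $n$ is large, since Theorem 1 covers bounded $n$. Put
$$K=n^{1/p},\qquad\beta=\frac p{6p-3}>\frac16,\qquad B=n^{1/3}+K^2,\qquad\nu=nP.$$

**Proof convention.** We write $x\lesssim y$ for $x\le C(\log n)^Cy$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $n^{-A_0}$, where the constant $A_0$ can be made as large as needed by increasing the other constants. After the truncation in Lemma 3, every quantity is bounded by a fixed polynomial in $n$ and the number of observations. Failure events are therefore negligible in expectations and in polynomially long sums, and we omit them.

By (5), Theorem 2 follows from
$$\mathrm{Var}(Z)+n\mathbb EPh^2\lesssim B,\qquad|\mathbb EZ|\lesssim n^\beta+K.\tag{8}$$

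### C.1 Truncation and level sets

For observations with $|Y_i|\le K$, define
$$S_a(t)=\sum_{U_i\le t}(Y_i-a),$$
and let $\tau_a$ be the smallest minimizer of $S_a$ on $[0,1]$. Then $\tau_a$ is nondecreasing in $a$. By (I4), $U_i\le\tau_a$ exactly when the fitted value at $U_i$ is less than $a$. Hence
$$\hat f(t)=K-\int_{-K}^K1(t\le\tau_a)\,da\tag{9}$$
is a nondecreasing least-squares fit with values in $[-K,K]$.

**Lemma 3** (Truncation). *It suffices to prove (8) when $|Y|\le K$ and $\hat f$ is given by (9).*

*Proof.* Let $Y'$ be $Y$ clipped to $[-K,K]$. Let $f_0'$ be its population fit on $U$, and let $\hat f'$ be its sample fit (9). The variables $d_i=|Y_i-Y_i'|$ satisfy $n\mathbb Ed_i\le K$ and $n\mathbb Ed_i^2\le K^2$. By (I3),
$$\mathbb E\{G(f_0-f_0')\}^2+nP(f_0-f_0')^2\le2K^2.$$

Put $g=\hat f-\hat f'$ and $\Sigma=K+\sum_id_i$. Then $\sum_i|g(U_i)|\le\Sigma$ by (I3). Also $\sup|g|\le2\Sigma$, and $g$ has total variation at most $4\Sigma$. If $\Delta$ is the largest of the $n+1$ spacings of the $U_i$, it follows that $P|g|\le6\Delta\Sigma$. Therefore
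$$(Gg)^2+nPg^2\le C(1+n\Delta)^2\Sigma^2.$$
Conditionally on any two observations, $\mathbb E(n\Delta)^2\le C\log^2n$. Expanding $\Sigma^2$ shows that the right side has expectation $\lesssim K^2$. These errors are absorbed in (8). ∎

We work in this setting for the rest of Appendix C. Let $\omega$ be the counting measure of an i.i.d. sample of size between $n/2$ and $3n$, or a Poisson process with intensity $\nu$. For each fixed function $\phi$ with $|\phi|\le1$, w.o.p.,
$$|(\omega-\mathbb E\omega)(\phi1_I)|\le C\{\nu(\phi^21_I)\log n\}^{1/2}+C\log n\quad\text{for all intervals }I.\tag{10}$$
This follows from Bernstein's inequality and a union bound over intervals with endpoints in $n^{-1}\mathbb Z$, since each grid cell holds $O(\log n)$ points w.o.p. In particular, $n|I|\lesssim1+\omega(I)$, and $\omega(\phi1_I)\lesssim1+\nu(\phi1_I)$ when $\phi\ge0$.

### C.2 The variance

Take an infinite i.i.d. sequence from $P$. A subscript $j$ refers to its first $j$ terms, so that $Z_j=j(P_j-P)h_j$. Define
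$$\mathcal E_j=j(P-P_j)\{(y-\hat f_j)^2-(y-f_0)^2\}.$$
By (I2), the population part of $\mathcal E_j$ is at least $jPh_j^2$, and the empirical part is at least $jP_jh_j^2$.

**Lemma 4** (Risk). *For $n/2\le j\le3n$, $\mathbb E\mathcal E_j\lesssim B$.*

*Proof.* We have
$$(y-\hat f_j)^2-(y-f_0)^2=2\int_{-K}^K(y-a)\{1(\hat f_j<a)-1(f_0<a)\}\,da.$$
Let $I_a$ be the interval on which the two indicators differ. Apply (10) with $\phi=1$ and $\phi=y/K$, and then the Cauchy–Schwarz inequality with weight $1+|a|$. This gives, w.o.p.,
$$\mathcal E_j\lesssim K^2+\int_{-K}^K\big[\nu\{(y^2+a^2)1_{I_a}\}\big]^{1/2}da\lesssim K^2+\big[\nu\{(1+|y|+|f_0|+|h_j|)^3|h_j|\}\big]^{1/2}.$$
Now $\nu f_0^6\le\nu y^6\le\max(n,K^6)\le B^3$. Also $\nu h_j^2\le2\mathcal E_j$ and $h_j^2\le4B$. Hence
$$\mathcal E_j\lesssim B+(B^{3/2}\mathcal E_j^{1/2}+B\mathcal E_j)^{1/2},$$
which forces $\mathcal E_j\lesssim B$. ∎

**Lemma 5** (Stability). *For $n/2\le j\le2n$, $\mathbb E(Z_{j+1}-Z_j)^2\lesssim B/n$.*

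*Proof.* Let $(U,Y)$ be observation $j+1$. Then
$$Z_{j+1}-Z_j=h_{j+1}(U)-Ph_{j+1}+j(P_j-P)(\hat f_{j+1}-\hat f_j).$$
Exchangeability and Lemma 4 bound the first two terms.

For the third, let $e=|\hat f_{j+1}(U)-\hat f_j(U)|$, and let $I_a$ be the half-open interval between the old and new values of $\tau_a$. The new point leaves $S_a$ unchanged on $[0,U)$ and shifts it by a constant on $[U,1]$. So $I_a$ is empty unless the two minimizers lie on different sides of $U$. By (9), this happens for a set of levels of measure $e$.

By (10), $|j(P_j-P)(I_a)|^2\lesssim1+jP_j(I_a)$. The Cauchy–Schwarz inequality and Lemma 1 show that the square of the third term is, w.o.p.,
$$\lesssim e\{e+|Y-\hat f_{j+1}(U)|\}\le\{Y-\hat f_j(U)\}^2-\{Y-\hat f_{j+1}(U)\}^2.$$
The right side has expectation
$$\mathbb EP(y-\hat f_j)^2-\mathbb EP_{j+1}(y-\hat f_{j+1})^2\le\frac{\mathbb E\mathcal E_j}{j}+\frac{\mathbb E\mathcal E_{j+1}}{j+1}\lesssim\frac Bn.\qquad∎$$

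The Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1) gives $\mathrm{Var}(Z_n)\le n\mathbb E(Z_n-Z_{n-1})^2$. With Lemmas 4 and 5, this proves the first half of (8).

For the second half, let $n^*\sim{\rm Poisson}(n)$ be independent of the sequence. The first $n^*$ observations form a Poisson process $\omega$ with intensity $\nu$, and
$$(\omega-\nu)h_{n^*}=Z_{n^*}+(n^*-n)Ph_{n^*}.$$
Since $\mathbb E|n^*-n|\le\sqrt n$, Lemmas 4 and 5 show that the expectation of this quantity differs from $\mathbb EZ_n$ by $\lesssim\sqrt B$.

For the rest of Appendix C, $S_a$ and $\tau_a$ are computed from $\omega$, and $G=\omega-\nu$. By (9), it remains to show that
$$\Big|\int_{-K}^K\mathbb E\,G(0,\tau_a]\,da\Big|\lesssim n^\beta+K.\tag{11}$$
Fix an integer $\Lambda$ that is a sufficiently large multiple of $\lceil\log n\rceil$. By (10), w.o.p. all intervals satisfy
$$\omega(I)\le\Lambda\max(1,n|I|),\qquad\text{and}\qquad\omega(I)\ge n|I|/2\ \text{ if }n|I|\ge\Lambda/8.\tag{12}$$

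### C.3 Near ties of the cumulative sum

An *$(a,\theta)$-class* is one of the two sets $\{y>a+\theta\}$ and $\{y<a-\theta\}$. Its *intensity* is the atomless measure $\mu(I)=\nu(I\times\text{class})$ on $[0,1]$.

We perturb $\omega$ on an interval $I$ in one of two ways. We either add $r$ independent points drawn from $\nu$ restricted to $I\times\text{class}$ and normalized, or delete $r$ uniformly chosen points of $\omega$ from that set (all of them, if there are fewer). One operation increases the increment of $S_a$ across $I$ by more than $\theta$ per point, and we say that it *raises* $I$. The other decreases the increment by more than $\theta$ per point, and *lowers* $I$.

Suppose $\mu(I)\ge\Lambda r^2$. Then w.o.p. there are $r$ points available to delete. Moreover, the perturbed process $\omega'$ satisfies, for every event $E$,
$$\Pr(\omega'\in E)\le C\Pr(\omega\in E)+n^{-A_0},\qquad\Pr(\omega\in E)\le C\Pr(\omega'\in E)+n^{-A_0}.\tag{13}$$
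To see this, note that both processes w.o.p. have a number $j$ of class points in $I$ with $|j-\mu(I)|\le C\{\mu(I)\log n\}^{1/2}$. Given $j$, they have the same law. The likelihood ratio is thus the ratio of the Poisson probabilities of $j\pm r$ and $j$. Its logarithm is $O(r\{\log n/\mu(I)\}^{1/2})=O(1)$. The same bounds hold when two disjoint intervals are perturbed.

Call $t$ a *$w$-minimizer* of $S_a$ if $S_a(t)\le\min S_a+w$.

**Lemma 6** (Anti-concentration). *Let $\mu$ be the intensity of an $(a,\theta)$-class, and let $w\ge\theta>0$ and $\lambda>0$. The probability that $S_a$ has $w$-minimizers $u<v$ with $\mu(u,v]\ge\lambda$ is $\lesssim w/(\theta\sqrt\lambda)$.*

*Proof.* Put $r_0=\lceil w/\theta\rceil$. We may assume $12\Lambda r_0^2\le\lambda\le n$, as otherwise the claim is trivial. Cut $[0,1]$ into consecutive cells $I_1,\ldots,I_q$ of $\mu$-mass $\lambda/3$, the last possibly lighter. Let $A_j$ be the event that $I_j$ contains a $w$-minimizer.

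For $2\le j\le q-2$, lower $I_{j-1}$ and raise $I_{j+1}$, each by $r_0$ points. On $A_j$, the perturbed process has its minimizer in $I_{j-1}\cup I_j\cup I_{j+1}$. By (13), $\Pr(A_j)\le C\Pr(\tau_a\in I_{j-1}\cup I_j\cup I_{j+1})$, up to a negligible error. Hence $\sum_j\Pr(A_j)\le C$.

For $j\le q-2$, let $\Delta_j$ be the minimum of $S_a$ to the right of $I_{j+1}$ minus its minimum on $I_j$. The event in the lemma implies $E_j=A_j\cap\{|\Delta_j|\le w\}$ for some such $j$.

Lower $I_{j+1}$ one point at a time, obtaining $\omega=\omega_0,\omega_1,\ldots$. Each step decreases $\Delta_j$ by more than $\theta$. So $\omega_r\in E_j$ for at most one multiple $r$ of $2r_0$ in $[0,\{\lambda/(3\Lambda)\}^{1/2}]$. Also $\omega_r\in A_j$ implies $\omega\in A_j$, because lowering fixes $S_a$ on $I_j$ and increases it nowhere. Summing (13) over these $r$ gives
$$\Pr(E_j)\le Cr_0(\Lambda/\lambda)^{1/2}\Pr(A_j),$$
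up to a negligible error. Now sum over $j$. ∎

### C.4 Large residuals near the minimizers

We cover $[-K,K]$ by the sets
$$\mathcal A_1=[-4,4]\cap[-K,K],\qquad\mathcal A_H=\{2H<|a|\le4H\}\cap[-K,K],\quad H=2,4,\ldots\le K.$$
Fix one $H\ge1$ and put $k=nH^{-p}\ge1$. Then $K\le kH$, and
$$\nu(|y|>xH)\le kx^{-p}\ \ (x>0),\qquad\nu\{y^21(|y|>H)\}\le kH^2.\tag{14}$$

There is a deterministic union $\mathcal R$ of two end intervals, with $n|\mathcal R|\lesssim k$, that w.o.p. contains $\tau_a$ for all $a\in\mathcal A_H$. For $H=1$, take $\mathcal R=[0,1]$. For $a>2H$, the inequality $S_a(1)\ge S_a(\tau_a)$, together with (10) and (14), gives
$$H\,\omega(\tau_a,1]\le\sum_i|Y_i|1(|Y_i|>H)\lesssim K+kH\le2kH.$$
Hence $n(1-\tau_a)\lesssim k$. For $a<-2H$, use $S_a(0)\ge S_a(\tau_a)$ in the same way.

Define the truncated variance
$$V_{a,z}(J)=\nu\big[1_J\min\{(y-a)^2/z^2,1\}\big].$$
It increases with $J$, decreases with $z$, and satisfies $V_{a,z/2}\le4V_{a,z}$.

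**Lemma 7** (Counting large residuals). *Let $H/k\le\theta\le2K$ and $\kappa\ge1$. Let $\mathcal I$ be the set of observations $i$ for which there are $a\in\mathcal A_H$ and an interval $J\ni U_i$ with endpoint $\tau_a$ such that*
$$|Y_i-a|>\theta\qquad\text{and}\qquad V_{a,\theta}(J)\le\kappa.$$
*Then $\mathbb E\,\#\mathcal I\lesssim\kappa\,(kH/\theta)^{1/2}$.*

*Proof.* Put $\delta=\frac14(\theta H/k)^{1/2}\le\theta/4$. Cut the levels into bands $[b,b+\delta)$ with $b\in\delta\mathbb Z$. Cut $[0,1]$ into pieces $Q$ of length $\theta/(n\delta)$, the last possibly shorter, and keep those that meet $\mathcal R$.

Say that band $b$ *visits* a set if the set contains $\tau_a$ for some $a\in\mathcal A_H\cap[b,b+\delta)$. Since $\tau_a$ is monotone, the pairs $(b,Q)$ such that $b$ visits $Q$ form a chain. Their number is therefore
$$\lesssim1+H/\delta+k\delta/\theta\lesssim(kH/\theta)^{1/2}.\tag{15}$$

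Fix $b$, $Q$, and one of the two $(b,\theta/2)$-classes, with intensity $\mu$. Cut $Q$ into cells $I_1,\ldots,I_q$ of $\mu$-mass $4\Lambda^3$, the last possibly lighter. We claim that, up to a negligible error,
$$\mathbb E\,\#\{j:b\text{ visits }I_j\}\le C\Pr(b\text{ visits }Q).\tag{16}$$

Only $2\le j\le q-2$ needs an argument. Lower $I_{j-1}$ and raise $I_{j+1}$, each by $2\Lambda$ points, and use primes for the perturbed process. Put $I_j^*=I_{j-1}\cup I_j\cup I_{j+1}$. Suppose $\tau_a\in I_j$ with $a\in\mathcal A_H\cap[b,b+\delta)$.

Every class point has $y-a$ of the same sign as $y-b$. Hence $\tau_a'\in I_j^*$, and $b$ still visits $Q$. Furthermore, for $s\in Q\setminus I_j^*$, (12) gives
$$S_b'(s)-S_b'(\tau_a)>S_a(s)-S_a(\tau_a)-\delta\,\omega(Q)+\Lambda\theta\ge0.$$
So $\omega'$ lies in the event that $b$ visits $Q$ and all minimizers of $S_b$ over $Q$ belong to $I_j^*$. Any configuration lies in this event for at most three values of $j$. Thus (13) gives (16).

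Finally, let $i\in\mathcal I$, with associated $a$ and $J$, and let $b$ be the band of $a$. Then $Y_i$ belongs to a $(b,\theta/2)$-class. All responses in that class have $|y-a|>\theta/4$, so $\mu(J)\le16\kappa$. Hence $U_i$ lies within $\mu$-distance $16\kappa$ of a visited cell. By (10), each such neighborhood contains $\lesssim\kappa$ class points. Combining this with (15) and (16) proves the lemma. ∎

### C.5 The bias

Put $\ell=k^{2\beta}\ge k^{1/3}$. We prove
$$\Big|\int_{\mathcal A_H}\mathbb E\,G(0,\tau_a]\,da\Big|\lesssim H\sqrt\ell.\tag{17}$$
This implies (11). Indeed, there are $O(\log n)$ values of $H\in[1,K]$, and each satisfies $H\sqrt\ell=n^\beta H^{1-p\beta}\le\max(n^\beta,K)$.

**Competing minima.** Fix a level $a$. For $t\in(0,1]$, let $u_t$ and $v_t$ be the smallest minimizers of $S_a$ on $[0,t)$ and on $[t,1]$. Put
$$J_t=(u_t,v_t],\qquad D_t=S_a(u_t)-S_a(v_t).$$
The following properties come directly from the definitions.

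- **(P1)** $D_t>0$ exactly when $t\le\tau_a$. The interval $J_t$ contains $t$ and has $\tau_a$ as an endpoint. As $t$ moves away from $\tau_a$ on either side, $J_t$ and $|D_t|$ are nondecreasing.
- **(P2)** Deleting observation $i$ leaves $J_{U_i}$ unchanged and adds $Y_i-a$ to $D_{U_i}$.
- **(P3)** For fixed $t$, the map $a\mapsto D_t$ is continuous and piecewise linear, with slope $\omega(J_t)\ge0$.

**An adaptive bandwidth.** Call an interval $J$ *short* if $n|J|\le\Lambda\ell$. Otherwise assign it a *type* $(L,z)$ as follows. Choose $L\in\{2^j\Lambda\ell:j\ge1\}$ with $L/2<n|J|\le L$. Put
$$\kappa=L/\ell,\qquad z_0=H/k,$$
and let $z$ be the smallest of $z_0,2z_0,4z_0,\ldots$ with $V_{a,z}(J)\le\kappa$.

There are $O(\log^2n)$ possible types. If $z>z_0$, then $V_{a,z}(J)>\kappa/4$. Along a growing family of intervals, $L$ is nondecreasing, and $z$ is nondecreasing while $L$ is fixed. By (P1), on each side of $\tau_a$ the set of $t$ for which $J_t$ has a given type is therefore an interval.

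For each type, define the random set of levels
$$\mathcal T=\{a\in\mathcal A_H:\text{ for some }t,\ J_t\text{ has type }(L,z)\text{ and }|D_t|\le2z\},$$
and write $|\mathcal T|$ for its Lebesgue measure.

**Lemma 8.** *For every type, $(\sqrt L+\kappa)\,\mathbb E|\mathcal T|\lesssim H\sqrt\ell$.*

*Proof.* If $a\in\mathcal T$, some interval $J$ of type $(L,z)$ has $2z$-minimizers as its endpoints, one of them $\tau_a$. We bound $\mathbb E|\mathcal T|$ in two ways.

*First bound.* Suppose $z>z_0$. Responses with $|y-a|\le z/\sqrt n$ contribute at most $1$ to $V_{a,z}(J)>\kappa/4$. Split the other responses by sign and dyadic size. Then, for one of $O(\log n)$ values $\theta\le z$, some $(a,\theta)$-class has
$$\mu(J)\ge c\kappa(z/\theta)^2/\log n.$$
Lemma 6 with $w=2z$ gives $\Pr(a\in\mathcal T)\lesssim\kappa^{-1/2}$. Integrating over $a$,
$$\mathbb E|\mathcal T|\lesssim H\kappa^{-1/2}.\tag{18}$$

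*Second bound.* Let $z\ge z_0$, and put $s_j=jL/(8n)$. The closure of $J$ contains two consecutive points $s_j,s_{j+1}$. For this $j$,
$$\Big|\min_{[0,s_j]}S_a-\min_{[s_{j+1},1]}S_a\Big|\le2z.$$
The difference of minima is continuous in $a$, with slope at least $\omega(s_j,s_{j+1}]\ge L/16$ by (12). Each $j$ therefore accounts for a set of levels of measure at most $64z/L$.

The window $J_j^*=[s_j-L/n,s_j+L/n]$ contains $J$ and meets $\mathcal R$. So only $\lesssim1+k/L$ indices $j$ can occur. If $z=z_0$, this gives $\mathbb E|\mathcal T|\lesssim H/L$, which proves the lemma in that case.

If $z>z_0$, each index that occurs also satisfies
$$\kappa z^2/4\le\nu\{(y-a)^21_J\}\le C\nu\big[\{H^2+y^21(|y|>H)\}1_{J_j^*}\big].$$
The windows have bounded overlap. By (14), the number of such indices is
$$\lesssim\frac{(L+k)H^2}{\kappa z^2}=\Big(1+\frac kL\Big)\frac{H^2\ell}{z^2}.$$
Taking the geometric mean of the two counts gives
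$$\mathbb E|\mathcal T|\lesssim(1+k/L)\,H\sqrt\ell/L.\tag{19}$$

By (18), $\sqrt L\,\mathbb E|\mathcal T|\lesssim H\sqrt\ell$. By (18) and (19) together,
$$\kappa\,\mathbb E|\mathcal T|\lesssim\frac H{\sqrt\ell}\min\{\sqrt L,\,1+k/L\}\le\frac{2Hk^{1/3}}{\sqrt\ell}\le2H\sqrt\ell.\qquad∎$$

*Proof of (17).* Fix a nondecreasing $C^2$ function $F$ that equals $0$ on $(-\infty,-1]$ and $1$ on $[1,\infty)$. Put $\Phi_t=F(D_t/z)$ if $J_t$ has type $(L,z)$, and $\Phi_t=0$ if $J_t$ is short. The Mecke equation (Last and Penrose, 2017, Theorem 4.1) states that
$$\mathbb E\sum_i\Phi_{U_i}(\omega-\delta_{(U_i,Y_i)})=n\int_0^1\mathbb E\Phi_t(\omega)\,dt.$$
When $J_{U_i}$ has type $(L,z)$, write $x_i=D_{U_i}/z$ and $\xi_i=(Y_i-a)/z$. By (P1), (P2), and the Mecke equation,
$$\mathbb E\,G(0,\tau_a]=\mathbb E\int\{1(D_t>0)-\Phi_t\}\,G(dt)-\mathbb E\sum_i\xi_iF'(x_i)+\mathbb E\sum_i\varrho(x_i,\xi_i).\tag{20}$$
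The sums run over observations for which $J_{U_i}$ is not short, and $\varrho(x,\xi)=F(x)-F(x+\xi)+\xi F'(x)$. We have
$$|\varrho(x,\xi)|\le\begin{cases}C\xi^2\,1(|x|\le2),&|\xi|\le1,\\1(|x|\le2|\xi|)+C|\xi|\,1(|x|\le1),&|\xi|>1.\end{cases}\tag{21}$$
We integrate each part of (20) over $\mathcal A_H$, which has measure at most $8H$.

*Step 1: the smoothing error.* Where $J_t$ is short, the integrand is the indicator of an interval of length at most $\Lambda\ell/n$. By (10), this contributes $\lesssim\sqrt\ell$ per level.

For a given type and side of $\tau_a$, the integrand is monotone and bounded by $1$ on an interval of length at most $L/n$. It vanishes unless $a\in\mathcal T$. Writing it as an integral of indicators of intervals and using (10), we find that it contributes $\lesssim\sqrt L\,1(a\in\mathcal T)$. Lemma 8 bounds the total by $\lesssim H\sqrt\ell$.

*Step 2: the linear term.* Group the observations into runs on which $J_{U_i}$ is constant. Then $x_i$ and $z$ are constant on each run.

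To the left of $\tau_a$, the runs are the intervals $(u,u']$ between successive strict record minima of $S_a$. To the right, they are the intervals $(v,v']$ between successive values of $v_{U_i}$, starting from $\tau_a$. On either side, moving away from $\tau_a$, the absolute sums $|\sum_{\rm run}(Y_i-a)|$ are thus the successive increments of $|D_{U_i}|$, starting from zero.

Since $F'$ vanishes outside $[-1,1]$, the runs with a given bandwidth $z$ contribute at most $2\|F'\|_\infty$ in all. The linear term is therefore $O(\log n)$ per level.

*Step 3: residuals with $|\xi_i|\le1$.* By (P1), the observations of a given type on one side of $\tau_a$ lie in a single interval $J$ of that type. It has $V_{a,z}(J)\le\kappa$. By (10) and (21), these observations contribute $\lesssim\kappa\,1(a\in\mathcal T)$. Lemma 8 again bounds the total by $\lesssim H\sqrt\ell$.

*Step 4: residuals with $|\xi_i|>1$.* Fix a type and $\theta\in\{z,2z,4z,\ldots\}$ with $\theta<2K$. Consider the pairs $(i,a)$ of this type with $\theta<|Y_i-a|\le2\theta$.

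For these pairs, $D_{U_i}$ has slope at least $L/4$ in $a$, by (P3) and (12). It is nondecreasing at all other levels. So for each $i$ and $w>0$, the levels under consideration with $|D_{U_i}|\le w$ have measure at most $8w/L$. By (21), each observation contributes at most $C\theta/L$ after integration over $a$.

Since $V_{a,\theta}\le V_{a,z}$, every contributing observation belongs to the set $\mathcal I$ of Lemma 7. With $x=\theta/(2H)$, the expected contribution is therefore
$$\lesssim\frac\theta L\,\kappa\Big(\frac{kH}\theta\Big)^{1/2}\le\frac{CH}\ell(kx)^{1/2}.$$
If $x\ge4$, every contributing observation also has $|Y_i|>\theta/2=xH$. By (14) and $L\ge\ell$, the expected contribution is then at most $C(H/\ell)kx^{1-p}$.

Use the first bound when $x\le4k^{1/(2p-1)}$ and the second otherwise. In both cases the contribution is
$$\lesssim\frac H\ell\,k^{p/(2p-1)}=\frac H\ell\,k^{3\beta}=H\sqrt\ell.$$

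There are $O(\log^3n)$ choices of type and $\theta$. This proves (17), and hence (11), (8), and Theorem 2. ∎

## D Proof of the lower bound

We work directly with $T=m(X)$. By (5), it suffices to give one law with $|\mathbb EZ|\ge cn^{1/p}$ and another with $|\mathbb EZ|\ge cn^\beta$, where $\beta=1/6$ if $p=\infty$. Both laws have $\mathbb E[Y\mid T]=T$, so $h(t)=\hat f(t)-t$.

### D.1 A large outcome that the sample misses

Let $Y=T$ equal $n^{1/p}$ with probability $1/n$, and $0$ otherwise. If both values are observed, then $Z=0$. If only one is observed, the fit is constant. Hence
$$\mathbb EZ=n^{1/p}\{(1-1/n)^n-(n-1)n^{-n}\}\ge cn^{1/p}$$
for large $n$.

### D.2 Many isolated outliers

Let $\alpha=1/(2p-1)$, with $\alpha=0$ if $p=\infty$. For a small universal constant $\epsilon\in(0,1)$, put
$$\theta=\tfrac12n^\alpha,\qquad d=\lfloor\epsilon n^{(1-\alpha)/2}\rfloor,\qquad\ell=(\theta d)^{2/3},\qquad L=\frac{n-d\ell}{d+1}.$$
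Then $\sqrt\ell\asymp n^\beta$, $d\ell=o(n)$, and $L\sim n/d$. For large $n$, we also have $\theta/L\le\epsilon^2/d$.

The score has two kinds of atoms.

- *Heavy atoms* $s_j=j/(2d)$, for $0\le j\le d$. Each has probability $L/n$, and there $Y=T$.
- *Light atoms* $t_j=(s_{j-1}+s_j)/2$, for $1\le j\le d$. Each has probability $\ell/n$, and there $Y=T+\theta(O-1/\ell)$ with $O\sim{\rm Bernoulli}(1/\ell)$.

For finite $p$, $\mathbb E|Y-T|^p\le d\theta^p/n\le2^{-p}$. For $p=\infty$, $|Y-T|\le1/2$. Since $0\le T\le1/2$, we have $\|Y\|_p\le1$ in both cases.

Let $n_t$ be the number of labeled observations at atom $t$, so that
$$Z=\sum_t(n_t-\mathbb En_t)\,h(t).$$
Outside an event of probability at most $ne^{-c\ell}$, every atom has $n_t\ge\mathbb En_t/2$. All quantities are polynomially bounded, so this exceptional event is negligible below.

*Step 1: the fit barely moves at heavy atoms.* Let $e_j=\sum_{T_i=t_j}(Y_i-t_j)$. Given the scores, these variables are independent and centered, and $\mathbb Ee_j^2\le\theta^2$.

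An interval that ends at $s_j$ and contains $r$ light atoms also contains at least $r$ heavy atoms. By (I4),
$$h(s_j)\le\frac2L\max_{1\le r\le j}\frac{|e_j+\cdots+e_{j-r+1}|}{r},$$
where an empty maximum is zero. The atoms to the right give the corresponding lower bound. Doob's inequality on dyadic ranges of $r$ yields
$$\|h(s_j)\|_2\le C\theta/L\le C\epsilon^2/d.\tag{22}$$

*Step 2: the contribution of the light atoms.* Let $\bar Y_j$ be the mean response at $t_j$. By optimality in this one coordinate, $\hat f(t_j)$ is $\bar Y_j$ clipped to $[\hat f(s_{j-1}),\hat f(s_j)]$. Let $\chi$ denote clipping to $[-1/4,1/4]$. By (22),
$$\big\|d\,h(t_j)-\chi\{d(\bar Y_j-t_j)\}\big\|_2\le C\epsilon^2.$$

Let $o_j$ be the number of observations at $t_j$ with $O=1$, and put $\zeta_j=(n_{t_j}-\ell)/\sqrt\ell$. The law of $(\zeta_j,o_j)$ does not depend on $j$. It converges to that of an independent pair consisting of a standard normal variable $\zeta$ and a ${\rm Poisson}(1)$ variable. Since $\theta d=\ell^{3/2}$,
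$$d(\bar Y_j-t_j)=\ell^{3/2}\Big(\frac{o_j}{n_{t_j}}-\frac1\ell\Big).$$
This tends to $-\infty$ when $o_j=0$ and to $+\infty$ when $o_j\ge2$. When $o_j=1$, it equals $-\zeta_j\ell/n_{t_j}$.

Because $\mathbb E\zeta_j^2\le1$ and $\chi$ is bounded, expectations converge:
$$\mathbb E\big[\zeta_j\,\chi\{d(\bar Y_j-t_j)\}\big]\to-e^{-1}\mathbb E\{\zeta\chi(\zeta)\}=:-c_0<0.$$
The light atoms thus contribute at most $\sqrt\ell\,\{-c_0+C\epsilon^2+o(1)\}$ to $\mathbb EZ$.

*Step 3: the contribution of the heavy atoms.* Let $h^-$ be computed without the first observation. It is independent of $T_1$. By exchangeability, the heavy atoms contribute
$$n\,\mathbb E\sum_j\{1(T_1=s_j)-L/n\}\{h(s_j)-h^-(s_j)\}.$$
Lemma 1 gives $\sum_j|h(s_j)-h^-(s_j)|\le(C/L)|Y_1-\hat f(T_1)|$. If $T_1$ is heavy, this residual has absolute value $|h(T_1)|$. The contribution is therefore bounded in absolute value by
$$\frac CL\sum_j\mathbb E\{n_{s_j}|h(s_j)|\}+C\,\mathbb E|Y_1-\hat f(T_1)|+o(1).$$
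The first term is $O(1)$ by (22). The second is $O(1)$ because $\mathbb EP_n(y-\hat f)^2\le\mathbb EY^2\le1$.

Choose $\epsilon$ so that $C\epsilon^2\le c_0/2$ in Step 2. Then $\mathbb EZ\le-c\sqrt\ell\le-cn^\beta$ for large $n$. Together with Section D.1 and (5), this proves Theorem 3. ∎
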